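# Asymptotic confidence intervals for unconditional error rates without normality or a variance estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a confidence interval for the difference of the unconditional error rates of two learning algorithms, and hence a test of their equality. The learning sets may take up any fixed proportion of the sample below one. A cross-validation estimate is computed on random subsamples of size $m$, where $m/n$ tends to a limit in $(0,1)$ and the number of subsamples tends to infinity. The endpoints are two explicit weighted means of the ordered results.

The asymptotic coverage is at least the nominal level under two conditions: no single observation has a visible effect on the re-sampling distribution, and the standardized estimate is uniformly integrable. The estimate need not be asymptotically normal, and its variance need not be estimable. Neither condition can simply be omitted. If the estimate is asymptotically linear and satisfies a Lindeberg and a moment condition, the 95% interval is asymptotically less than 1% longer than the normal interval around the leave-$p$-out estimator with its true variance.

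The proof combines a limit theorem for U-statistics whose degree is proportional to the sample size with the needle decomposition of the Gaussian measure.

# Chapter 1. Introduction

This work deals with the problem of deciding, from one data set of size $n$, whether two algorithms have the same expected error when trained on $g$ observations. Krautenbacher (2014) approached it through the variance of cross-validation, for which he obtained an unbiased estimator if $n\ge 2g+2$.

Two obstacles separate such an estimator from a test. Cross-validation is normally used with $g\ge n/2$. Moreover, when $g$ is proportional to $n$, the estimate can be far from normal and its variance can be impossible to estimate consistently. This already happens for two nested models (Section 3.2). We will avoid both obstacles by working with the whole re-sampling distribution.

Section 1.1 fixes the framework and Section 1.2 describes earlier work. Section 1.3 defines the interval and states our two assumptions, and Section 1.4 collects three tools from Gaussian analysis.

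Chapter 2 contains the main results. Section 2.1 reduces U-statistics of large degree to a Gaussian model of arbitrary dimension, and Section 2.2 solves the problem in that model. Coverage under the two assumptions follows in Section 2.3 (Theorem 3). Section 2.4 treats the length of the interval, and Section 2.5 shows what happens when an assumption is dropped. In Chapter 3 we verify the assumptions for several types of algorithms.

## 1.1 Theoretical framework

Let $Z_1,Z_2,\dots$ be independent with law $P$. Only the first $n$ are observed. We write $[n]=\{1,\dots,n\}$.

An *evaluation tuple* $(S;a)$ consists of a set $S$ of $g$ indices and an index $a\notin S$. Two symmetric algorithms are trained on $(Z_i)_{i\in S}$, and $\Gamma(S;a)$ is the difference of their losses at $Z_a$. Setting the second loss to zero gives the case of one algorithm. The parameter and the hypothesis are

$$\Delta e=\mathbb E\,\Gamma(S;a),\qquad H_0:\Delta e=0 .$$

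A *CV-like procedure* averages $\Gamma$ over a fixed collection of evaluation tuples. The average over all tuples in $[n]$ is the leave-$p$-out estimator $\widehat{\Delta e}_{LpO}$, where $p=n-g$.

We choose a size $m$ with $g<m<n$ and a CV-like procedure on $m$ observations. For an ordered $m$-tuple $I$ of distinct indices, $T(I)$ is its value on $(Z_i)_{i\in I}$. We put $T=T(1,\dots,m)$. Then $\mathbb ET=\Delta e$, and the average of $T(I)$ over all tuples from $[n]$ is $\widehat{\Delta e}_{LpO}$. For $g=0.8n$, for instance, one may use 9-fold cross-validation on $m=0.9n$ observations.

The sample space, $P$, the algorithms, $g$, $m$ and the procedure may all depend on $n$. Throughout, $n\to\infty$ and

$$m/n\to\rho^2,\qquad 0<\rho<1. \tag{1.1.1}$$

Such an $m$ exists whenever $\limsup g/n<1$.

We suppose that $s=\mathbb E|T-\Delta e|$ is positive and finite, and standardize by

$$W(I)=(T(I)-\Delta e)/s,\qquad W=(T-\Delta e)/s .$$

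For a finite index set $A$ with $|A|\ge m$, the *re-sampling distribution* $\nu_A$ is the law of $W(I)$, given the data, for a uniformly chosen tuple $I$ from $A$. We write $\nu(\varphi)=\int\varphi\,d\nu$. Finally, $\zeta,\zeta'$ are independent standard normal variables with distribution function $\Phi$.

## 1.2 The problem and what is known

Bengio and Grandvalet (2004) showed that the variance of $K$-fold cross-validation has no universal unbiased estimator. U-statistic theory provides one when the learning sets fill less than half of the sample (Fuchs et al., 2013; Krautenbacher, 2014; Wang and Lindsay, 2014). The asymptotic test in the first two works keeps $g$ fixed. Xu, Zhu and Shao (2022) study variance estimation for kernels of growing degree.

For growing $g$, Austern and Zhou (2020) obtain normal intervals for the unconditional error under first- and second-order stability conditions. O'Connell and Speiser (2026) give a central limit theorem that includes higher-order terms; the resulting intervals require a consistent variance estimate. Bayle et al. (2020) treat a different, random target, the mean error of the fitted models. Bayle, Janson and Mackey (2025) show that the stability condition behind that result can fail for a comparison of two stable algorithms. All of these intervals rest on a normal limit.

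General re-sampling theory does not close the gap. Subsampling allows other limit laws but requires $m/n\to0$ (Politis and Romano, 1994). The jackknife histogram of Wu (1990) allows (1.1.1) but concerns asymptotically normal statistics. The convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024) needs several disjoint batches and a bound on the median bias.

Some assumption is unavoidable. Luo and Barber (2024) prove that assumption-free black-box tests about the unconditional error have little power unless $n$ is many times larger than $g$. We therefore ask whether a valid and short interval exists once influential single observations and rare extreme values are excluded, with no restriction on the form of the limit law. To our knowledge, none was known under (1.1.1).

## 1.3 The confidence interval

### 1.3.1 Definitions

**Definition 1.** For $L>0$ and $z\ge0$ let

$$\psi_{L,z}(u)=\mathbb E\,\Phi\big(\Phi^{-1}(u)+L|\zeta-z|\big),\qquad \chi_{L,z}(u)=\psi_{L,z}(u)-u, \tag{1.3.1}$$

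with $\psi_{L,z}(0)=0$ and $\psi_{L,z}(1)=1$. We omit the subscripts when they are clear. For a law $\nu$ on $\mathbb R$ with finite support and mean $\mu(\nu)$ put

$$w^+(\nu)=\int\chi\big(\nu(x,\infty)\big)\,dx,\qquad w^-(\nu)=\int\chi\big(\nu(-\infty,x]\big)\,dx,$$

$$\mathrm{CI}_{L,z}(\nu)=\big[\mu(\nu)-w^-(\nu),\ \mu(\nu)+w^+(\nu)\big].$$

**Definition 2.** Let $0<\alpha<1$, $z=\Phi^{-1}(1-\alpha/2)$ and $L_n=\sqrt{m/(n-m)}$. Draw tuples $I_1,\dots,I_B$ from $[n]$ independently and uniformly. The interval $\mathrm{CI}_n$ is $\mathrm{CI}_{L_n,z}$ applied to the empirical law of $T(I_1),\dots,T(I_B)$.

In terms of the ordered values $T_{(1)}\le\dots\le T_{(B)}$ and their mean $\bar T$,

$$\mathrm{CI}_n=\Big[\bar T-\sum_{b=1}^{B-1}\chi\big(\tfrac bB\big)\big(T_{(b+1)}-T_{(b)}\big),\ \ \bar T+\sum_{b=1}^{B-1}\chi\big(1-\tfrac bB\big)\big(T_{(b+1)}-T_{(b)}\big)\Big].$$

The procedure uses neither $s$ nor any knowledge of the algorithms. The factor $L_n$ is that of the delete-$d$ jackknife. The map $u\mapsto\Phi(\Phi^{-1}(u)+t)$ is known in insurance mathematics as Wang's transform (Wang, 2000).

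### 1.3.2 Assumptions

**Assumption 1 (negligibility).** For every bounded Lipschitz function $\varphi$,

$$\max_{i\le n}\big|\nu_{[n]\setminus\{i\}}(\varphi)-\nu_{[n]}(\varphi)\big|\to0\quad\text{in probability.}$$

**Assumption 2.** The sequence $W=W_n$ is uniformly integrable.

The following criterion is often easier to check than Assumption 1. Let $T^{j\leftarrow i}$ be the value of $T$ after $Z_j$ has been replaced by $Z_i$.

**Lemma 1.** Let $j^*$ be uniform on $[m]$ and independent of the data, and let

$$D=\max_{m<i\le n}|T^{j^*\leftarrow i}-T|.$$

If $D/s\to0$ in probability, then Assumption 1 holds.

*Proof.* Let $I$ be a uniform tuple from $[n]$, and let $\mathbb E^*$ denote expectation given the data. Conditionally on $i\notin I$, putting $i$ into position $j^*$ of $I$ gives a uniform tuple $I^{j^*\leftarrow i}$ among those containing $i$. Hence

$$\nu_{[n]}(\varphi)-\nu_{[n]\setminus\{i\}}(\varphi)=\frac mn\,\mathbb E^*\big[\varphi(W(I^{j^*\leftarrow i}))-\varphi(W(I))\,\big|\,i\notin I\big].$$

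The absolute value is at most

$$\frac m{n-m}\,\mathbb E^*\min\Big\{2\|\varphi\|_\infty,\ \mathrm{Lip}(\varphi)\max_{i'\in[n]\setminus I}\big|W(I^{j^*\leftarrow i'})-W(I)\big|\Big\}.$$

This bound does not depend on $i$. The inner maximum has the law of $D/s$, so the expectation of the bound tends to zero. ∎

In an ordinary average, one observation has an effect of order $s/\sqrt n$. Lemma 1 allows any effect of order $o(s)$, and it involves no second differences.

### 1.3.3 Properties

**Lemma 2.**

a) $\psi_{L,z}(u)$ is jointly continuous and non-decreasing in $u$ and $L$. It is strictly increasing in $z$ for $0<u<1$. Moreover $0\le\chi(u)\le1-u$.

b) $\mathrm{CI}_{L,z}$ is equivariant under affine maps of the line. Clipping a variable to an interval does not increase $w^\pm$. If two laws can be coupled within distance $\varepsilon$, then the corresponding endpoints differ by at most $\varepsilon$.

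c) For $0<\kappa<1/(1+L^2)$ there is a constant $C$ with $\psi_{L,z}(u)\le Cu^\kappa$.

*Proof.* a) For $t>0$, the probability $\mathbb P(|\zeta-z|\le t)=\Phi(z+t)-\Phi(z-t)$ is strictly decreasing in $z\ge0$. This gives the monotonicity in $z$. The rest follows from (1.3.1) and dominated convergence.

b) Equivariance is a change of variables. Clipping restricts the integrals defining $w^\pm$ to a subinterval, and $\chi\ge0$. If $\nu$ is supported in $[x_0,\infty)$, the upper endpoint equals

$$x_0+\int_{x_0}^\infty\psi\big(\nu(x,\infty)\big)\,dx. \tag{1.3.2}$$

It is therefore monotone in the stochastic order. Together with equivariance under shifts, this gives the last claim. The lower endpoint follows by reflection.

c) We have

$$\psi(u)=\mathbb P\big(\zeta'-L|\zeta-z|\le\Phi^{-1}(u)\big)\le2\,\Phi\Big(\frac{\Phi^{-1}(u)+Lz}{\sqrt{1+L^2}}\Big),$$

and $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$. ∎

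## 1.4 Tools from Gaussian analysis

Let $X$ be standard normal in $\mathbb R^d$. The Ornstein–Uhlenbeck operator is

$$O_\rho F(x)=\mathbb E\,F\big(\rho x+\sqrt{1-\rho^2}\,X\big).$$

It is a contraction in Gaussian $L^1$, and it multiplies Hermite polynomials of degree $j$ by $\rho^j$. Multilinear monomials are such polynomials. From now on

$$L=\rho/\sqrt{1-\rho^2}=\lim L_n .$$

The first tool is a gradient bound of Bakry and Ledoux (1996) in integrated form.

**Lemma 3.** For every Borel function $f:\mathbb R^d\to[0,1]$ and all $x,y$,

$$O_\rho f(y)\le\Phi\big(\Phi^{-1}(O_\rho f(x))+L|x-y|\big).$$

*Proof.* Regard $f$ as a test of $N(\rho x,(1-\rho^2)\mathrm{Id})$ against $N(\rho y,(1-\rho^2)\mathrm{Id})$. Its size is $O_\rho f(x)$ and its power is $O_\rho f(y)$. The right side is the power of the Neyman–Pearson test of that size. ∎

The second tool is the localization technique of convex geometry (see Lovász and Simonovits, 1993).

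**Lemma 4.** Let $d\ge2$, and let $h$ be a bounded Borel function with $\mathbb Eh(X)=0$. Then the law of $X$ is a mixture of laws of variables $\tau(\zeta)$, where $\tau:\mathbb R\to\mathbb R^d$ is 1-Lipschitz and $\mathbb Eh(\tau(\zeta))=0$.

*Proof.* We use Theorem 1.2 of Klartag (2017) for the Gaussian measure, which is of class $CD(1,\infty)$. It writes this measure as a mixture of probability measures $\pi$, called needles, with $\int h\,d\pi=0$. Each needle is either a point mass or lives on an open interval of a line, with arclength density $q=e^{-\Psi}$, where $\Psi$ is smooth and $\Psi''\ge1$.

For a point mass take $\tau$ constant. Otherwise let $\tau$ be the increasing map that carries $N(0,1)$ to $\pi$. That $\tau$ is 1-Lipschitz is the one-dimensional case of Caffarelli's (2000) contraction theorem, and can be seen as follows.

Fix $t$ and put $x=\tau(t)$, $y=\Psi'(x)$. Since $\Psi''\ge1$, we have $q(x+u)\le q(x)\Phi'(y+u)/\Phi'(y)$ for all $u$. Integrating over $u<0$ and over $u>0$ gives

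$$\Phi(t)\le q(x)\frac{\Phi(y)}{\Phi'(y)},\qquad \Phi(-t)\le q(x)\frac{\Phi(-y)}{\Phi'(y)} .$$

The ratio $\Phi/\Phi'$ is increasing. We use the first inequality if $y\le t$ and the second if $y>t$, and obtain $q(x)\ge\Phi'(t)$ in both cases. Hence $\tau'(t)=\Phi'(t)/q(x)\le1$. ∎

The third tool is the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Let $d_W$ be the Wasserstein distance of order one between the laws of two random vectors, and write $x^H=\prod_{i\in H}x_i$.

**Lemma 5.** Given $k,r\in\mathbb N$, $\kappa\ge3$ and $\eta>0$, there is $\varepsilon>0$ with the following property. Let $Q(x)=\sum_{|H|\le r}c_Hx^H$ have coefficients in $\mathbb R^k$ with

$$\sum_H|c_H|^2\le1,\qquad \max_i\sum_{H\ni i}|c_H|^2\le\varepsilon .$$

Let $\xi$ have independent coordinates with mean 0, variance 1 and fourth moments at most $\kappa$. Then $d_W(Q(\xi),Q(X))\le\eta$, whatever the number of variables.

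The sums $\sum_{H\ni i}|c_H|^2$ are called *influences*. Appendix A gives the short proof of this vector-valued form.

# Chapter 2. Interval estimation by U-statistics

Every integral $\nu_{[n]}(\varphi)$ is a complete U-statistic of degree $m$. Under (1.1.1), Hoeffding's central limit theorem does not apply to it. We first derive a substitute and then build the interval on it.

## 2.1 U-statistics of degree proportional to the sample size

Fix $k$, and let $\mathcal S_k\subset\mathbb R^k$ be the set of probability vectors. Its elements have Euclidean norm at most 1, and its diameter is at most $\sqrt2$.

Let $f=f_n$ be a symmetric kernel of $m$ observations with values in $\mathcal S_k$. For $|A|\ge m$, let $U(A)$ be the average of $f$ over all $m$-subsets of $A$. We write $U_j=U([j])$.

### 2.1.1 Preliminary work

**Lemma 6.**

a) For $j>m$ and all data, $\sum_{i\le j}|U([j]\setminus\{i\})-U_j|^2\le j/(j-m)$.

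b) For $m\le j\le j'$, $\ \mathbb E|U_j-U_{j'}|^2\le(j'-j)/(j+1-m)$.

c) For $j\ge n$, $\ \mathbb E|U_j-U_{j-1}|^4\le\mathbb E|U_n-U_{n-1}|^4$.

*Proof.* a) Fix the data, let $S$ be a uniform $m$-subset of $[j]$, and put $\beta=m/j$. Then

$$\mathrm{Cov}\big(f(Z_S),1_{i\in S}\big)=-(1-\beta)\big(U([j]\setminus\{i\})-U_j\big).$$

The covariance matrix of the indicators has largest eigenvalue $\beta(1-\beta)j/(j-1)$. The variances of the coordinates of $f(Z_S)$ add up to at most 1. By the Cauchy–Schwarz inequality, the squared covariances therefore add up to at most this eigenvalue. Divide by $(1-\beta)^2$ and use $m\le j-1$.

b) By a) and exchangeability, $\mathbb E|U_l-U_{l-1}|^2\le1/(l-m)$ for $l>m$. These increments are orthogonal, because $(U_l)$ is a reverse martingale.

c) For $i\notin A$, let $V(A;i)$ be the average of $f$ over the $m$-subsets of $A\cup\{i\}$ that contain $i$, minus $U(A)$. Then $U_j-U_{j-1}=\frac mjV([j-1];j)$. Furthermore, $V([j-1];j)$ is the average of $V(A;j)$ over the $(n-1)$-subsets $A$ of $[j-1]$. The claim follows from Jensen's inequality and $m/j\le m/n$. ∎

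### 2.1.2 Gaussian representation

**Theorem 1.** Suppose that (1.1.1) holds and that

$$\max_{i\le n}\big|U([n]\setminus\{i\})-U_n\big|\to0\quad\text{in probability.} \tag{2.1.1}$$

Then there are dimensions $d_n\ge2$ and Borel functions $F_n:\mathbb R^{d_n}\to\mathcal S_k$ such that

$$d_W\big(U_n,\ O_\rho F_n(X)\big)\to0 .$$

We embed the sample in a larger population and treat the inclusion indicators as the random variables. This makes the sample space irrelevant. For functions on the discrete cube, the invariance principle was applied to nested random subsets by Lifshitz (2020).

*Proof.* Fix a large integer $M$. We will show that

$$\limsup_n\ \inf_{d,F}\ d_W(U_n,O_\rho F(X))$$

is bounded by a number that tends to zero as $M\to\infty$. This suffices.

*Step 1: nested random subsets.* Put $N=Mn$ and

$$a_0=\frac{\rho^2+1/M}M,\qquad a_1=\frac{\rho^2+2/M}M,\qquad a_2=\frac1M,\qquad a_3=\frac2M .$$

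For large $M$ we have $a_0<a_1<a_2<a_3<1$. Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[0,1]$, independent of the data, and let $A_l=\{i:\omega_i\le a_l\}$. We write $\mathbb E_Z$ for expectation given $Z_1,\dots,Z_N$.

For $|A|<m$, define $U(A)$ as some fixed point of $\mathcal S_k$. Let

$$u_l(A_l)=\mathbb E_Z[U(A_0)\mid A_l]\in\mathcal S_k .$$

Given $A_l$ and $|A_0|$, the set $A_0$ is a uniform subset of $A_l$. If its size is at least $m$, the conditional mean of $U(A_0)$ is $U(A_l)$. Since $|A_0|$ is binomial with mean $(\rho^2+1/M)n$, there is $c=c(M)>0$ with

$$\mathbb E|u_l(A_l)-U(A_l)|\le\sqrt2\,\mathbb P(|A_0|<m)=O(e^{-cn}). \tag{2.1.2}$$

Let $\xi_{l,i}=(1_{i\in A_l}-a_l)/\sqrt{a_l(1-a_l)}$. Given the data, expand

$$U(A_0)=\sum_{H\subset[N]}c_H\,\xi_0^H,\qquad\sum_H|c_H|^2\le1 .$$

From $\mathbb P(i\in A_0\mid A_l)=(a_0/a_l)1_{i\in A_l}$ we obtain

$$\mathbb E[\xi_{0,i}\mid A_l]=r_l\,\xi_{l,i},\qquad r_l=\sqrt{\frac{a_0(1-a_l)}{a_l(1-a_0)}} .$$

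Independence over $i$ gives

$$u_l(A_l)=Q_l(\xi_l),\qquad Q_l(x)=\sum_Hr_l^{|H|}c_Hx^H . \tag{2.1.3}$$

Here $1>r_1>r_2>r_3>0$, and these numbers do not depend on $n$.

*Step 2: the influences are small.* The influences of $Q_3$ are

$$\iota_i=\sum_{H\ni i}r_3^{2|H|}|c_H|^2=a_3(1-a_3)\,\mathbb E_Z\big|u_3(A_3\cup\{i\})-u_3(A_3\setminus\{i\})\big|^2 .$$

By Jensen's inequality and exchangeability,

$$\mathbb E\sum_{i\le N}\iota_i^2\le N\,\mathbb E\big|u_3(A_3\cup\{1\})-u_3(A_3\setminus\{1\})\big|^4 .$$

The laws of the two sets on the right have densities at most $1/a_3$ and $1/(1-a_3)$ with respect to the law of $A_3$. By (2.1.2) and boundedness, replacing $u_3$ by $U$ causes an exponentially small error. Also, $|A_3|\ge n$ outside an event of exponentially small probability. Lemma 6 c) and a) now yield

$$\mathbb E\sum_{i\le N}\iota_i^2\le Mn\,\mathbb E|U_n-U_{n-1}|^4+o(1)\le\frac{Mn}{n-m}\,\mathbb E\max_{i\le n}\big|U([n]\setminus\{i\})-U_n\big|^2+o(1).$$

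This tends to zero by (2.1.1). Thus $\max_i\iota_i\to0$ in probability.

*Step 3: passage to normal variables.* Let $X$ be standard normal in $\mathbb R^N$, independent of the data. For $l=1,2$, let $\delta_l\le2$ be the Wasserstein distance between the laws of $Q_l(\xi_l)$ and $Q_l(X)$, given the data.

For any $r$, the terms of $Q_l$ of degree above $r$ have $L^2$-norm at most $r_1^{r+1}$ under both inputs. The remaining polynomial has influences at most $r_3^{-2r}\max_i\iota_i$. The fourth moments of the $\xi_{l,i}$ do not depend on $n$. Applying Lemma 5 for fixed $r$, and then letting $r$ grow, gives $\mathbb E\delta_l\to0$.

Let $F(x)$ be the point of $\mathcal S_k$ nearest to $Q_1(x)$. The distance to $\mathcal S_k$ is a 1-Lipschitz function, and it vanishes at $Q_1(\xi_1)$ by (2.1.3). Hence $\mathbb E_Z|Q_1(X)-F(X)|\le\delta_1$.

Next, $Q_2=O_{\rho_M}Q_1$, where $\rho_M=r_2/r_1$ satisfies

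$$\rho_M^2=\frac{a_1(1-a_2)}{a_2(1-a_1)}\longrightarrow\rho^2\qquad(M\to\infty).$$

The $L^1$-contraction property and the Hermite expansion of $F$ give

$$\mathbb E_Z|Q_2(X)-O_\rho F(X)|\le\delta_1+\varepsilon_M,\qquad\varepsilon_M=\sup_j|\rho_M^j-\rho^j|. \tag{2.1.4}$$

Since $\rho<1$, we have $\varepsilon_M\to0$ as $M\to\infty$.

*Step 4: removing the conditioning.* Let $A$ consist of the $n$ indices with the smallest $\omega_i$. The sets $A$ and $A_2$ are nested, and $|A_2|=n+O_{\mathbb P}(\sqrt n)$. By Lemma 6 b), (2.1.2) and (2.1.3),

$$\mathbb E|U(A)-Q_2(\xi_2)|\to0. \tag{2.1.5}$$

Let $\varphi$ be 1-Lipschitz on $\mathcal S_k$ and zero at a fixed vertex. Then $\mathbb E_Z\varphi(U(A))$ is a U-statistic of degree $n$ in $N$ observations with mean $\mathbb E\varphi(U_n)$. Its variance is at most $(n/N)\mathrm{Var}\,\varphi(U_n)\le2/M$ (Hoeffding, 1948).

These functions $\varphi$ form a totally bounded set in the supremum norm. Passing to finite nets shows that the expected Wasserstein distance between the law of $U_n$ and the conditional law of $U(A)$ is at most some $\varepsilon_M'$. This bound depends only on $M$ and $k$ and tends to zero as $M\to\infty$.

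Combine this with (2.1.4), (2.1.5) and $\mathbb E\delta_l\to0$. The expected distance between the law of $U_n$ and the conditional law of $O_\rho F(X)$ is at most $\varepsilon_M+\varepsilon_M'+o(1)$. Some realization of $Z_1,\dots,Z_N$ does at least as well as the expectation, and it supplies a non-random $F$. ∎

## 2.2 The Gaussian case

Fix $x_1<\dots<x_k$, and identify $\mathcal S_k$ with the laws on these points. Theorem 1 says nothing about $F_n$ or $d_n$, so we need a coverage bound that depends on neither. The needle decomposition provides one, because it reduces the problem to a single normal variable.

**Theorem 2.** Let $d\ge2$ and let $F:\mathbb R^d\to\mathcal S_k$ be any Borel function. Put $V=O_\rho F$ and $\theta=\mathbb E\,\mu(V(X))$. Then for every $z>0$,

$$\mathbb P\big(\theta\in\mathrm{CI}_{L,z}(V(X))\big)\ge1-2\Phi(-z).$$

*Proof.* Apply Lemma 4 to $h(x)=\mu(V(x))-\theta$. It is enough to show, for each of the resulting maps $\tau$, that

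$$\theta\in\mathrm{CI}_{L,z}\big(V(\tau(t))\big)\quad\text{whenever }|t|\le z. \tag{2.2.1}$$

Indeed, the coverage event then has probability at least $\mathbb P(|\zeta|\le z)$ under every component of the mixture.

Let $v_y(x)$ be the mass that $V(x)$ gives to $(y,\infty)$. For each $y$, the function $v_y$ is of the form $O_\rho f$ with $0\le f\le1$. Since $|\tau(\zeta)-\tau(t)|\le|\zeta-t|$, Lemma 3 and Lemma 2 a) give

$$\mathbb E\,v_y(\tau(\zeta))\le\mathbb E\,\Phi\Big(\Phi^{-1}\big(v_y(\tau(t))\big)+L|\zeta-t|\Big)=\psi_{L,|t|}\big(v_y(\tau(t))\big)\le\psi_{L,z}\big(v_y(\tau(t))\big).$$

We integrate over $y$ and use $\mathbb Eh(\tau(\zeta))=0$:

$$\theta=\mathbb E\,\mu\big(V(\tau(\zeta))\big)=x_1+\int_{x_1}^\infty\mathbb E\,v_y(\tau(\zeta))\,dy\le x_1+\int_{x_1}^\infty\psi_{L,z}\big(v_y(\tau(t))\big)\,dy .$$

By (1.3.2), the right side is the upper endpoint in (2.2.1). The same argument with the points $-x_1,\dots,-x_k$ and the same $\tau$ gives the lower endpoint. ∎

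**Conclusion 1.** Assume (1.1.1) and (2.1.1), and let $\theta_n=\mathbb E\mu(U_n)$. Let $\tilde\nu\in\mathcal S_k$ satisfy $\mathbb E|\tilde\nu-U_n|\to0$. Then for all $z,\varepsilon>0$,

$$\limsup_n\ \mathbb P\big(\mathrm{dist}(\theta_n,\mathrm{CI}_{L_n,z}(\tilde\nu))>\varepsilon\big)\le2\Phi(-z).$$

*Proof.* By Theorem 1, we can couple $\tilde\nu$ with $V_n=O_\rho F_n(X)$ so that $\mathbb E|\tilde\nu-V_n|\to0$. In particular, $\theta_n-\mathbb E\mu(V_n)\to0$. The endpoints of the interval are uniformly continuous in the probability vector and in the factor $L_n$, which converges to $L$. The claim follows from Theorem 2. ∎

## 2.3 Coverage

**Theorem 3.** Suppose that (1.1.1) and Assumptions 1 and 2 hold, and that $B=B_n\to\infty$ at any rate. Then

$$\liminf_{n\to\infty}\ \mathbb P(\Delta e\in\mathrm{CI}_n)\ge1-\alpha .$$

*Proof.* Let $\hat\nu$ be the empirical law of $W(I_1),\dots,W(I_B)$. By equivariance, we have to bound the probability that $0\in\mathrm{CI}_{L_n,z}(\hat\nu)$. Fix $\eta\in(0,1)$ and $0<z'<z$.

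We will use the following observation. Let $R:\mathbb R\to\mathcal S_k$ be a fixed Lipschitz map, and let $f$ be the average of $R(W)$ over the orderings of its $m$ arguments. Then $U(A)=\nu_A(R)$, so Assumption 1 gives (2.1.1). Moreover, $\mathbb E|\hat\nu(R)-U_n|^2\le1/B$. Thus Conclusion 1 applies to $\tilde\nu=\hat\nu(R)$.

*Step 1: the re-sampling distribution does not collapse.* Since $\mathbb EW=0$ and $\mathbb E|W|=1$, for every $t\ge1$ we have

$$\tfrac12=\mathbb EW_+\le\tfrac14+t\,\mathbb P(W\ge\tfrac14)+\mathbb E[W;W>t].$$

The same holds for $-W$. By Assumption 2 there is $c>0$ such that $\mathbb P(W\ge\frac14)\ge c$ and $\mathbb P(W\le-\frac14)\ge c$ for all $n$.

Let $\varphi$ be 0 up to $\frac18$, 1 from $\frac14$ on, and linear in between. We apply Conclusion 1 to $R=(1-\varphi,\varphi)$ on the points $0,1$, with a value $z''$ such that $2\Phi(-z'')\le\eta/2$. Here $\theta_n=\mathbb E\varphi(W)\ge c$. Hence, with probability at least $1-\eta/2-o(1)$,

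$$\psi_{L_n,z''}\big(\hat\nu(\varphi)\big)\ge c/2 .$$

By continuity of $\psi$ at $u=0$, this forces $\hat\nu(\varphi)\ge\delta$ for some $\delta\in(0,\frac12)$ that does not depend on $n$.

We repeat the argument for $-W$. With probability at least $1-\eta-o(1)$,

$$\delta\le\hat\nu(x,\infty)\le1-\delta\qquad\text{for all }|x|\le\tfrac18. \tag{2.3.1}$$

By Lemma 2 a), there is $\varepsilon>0$ such that $\psi_{L_n,z}-\psi_{L_n,z'}\ge16\varepsilon$ on $[\delta,1-\delta]$ for large $n$. The difference is non-negative elsewhere. On the event (2.3.1), the interval $\mathrm{CI}_{L_n,z}(\hat\nu)$ therefore contains the closed $4\varepsilon$-neighbourhood of $\mathrm{CI}_{L_n,z'}(\hat\nu)$.

*Step 2: discretization.* Choose $t$ with $\mathbb E(|W|-t)_+\le\varepsilon\eta$ for all $n$, and choose a grid $-t=x_1<\dots<x_k=t$ of mesh at most $\varepsilon$.

Let $R(x)\in\mathcal S_k$ be the law obtained by clipping $x$ to $[-t,t]$ and rounding the result at random to one of its two neighbouring grid points, in such a way that the mean is preserved. The map $R$ is Lipschitz. For $\tilde\nu=\hat\nu(R)$ and $\theta_n=\mathbb E\mu(\tilde\nu)$ we have four estimates:

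1. $|\theta_n|\le\mathbb E(|W|-t)_+\le\varepsilon$.
2. $|\mu(\tilde\nu)-\mu(\hat\nu)|\le\varepsilon$ with probability at least $1-\eta$, by Markov's inequality.
3. $w^\pm(\tilde\nu)\le w^\pm(\hat\nu)+\varepsilon$, by Lemma 2 b) and because rounding preserves the mean.
4. $\mathrm{dist}(\theta_n,\mathrm{CI}_{L_n,z'}(\tilde\nu))\le\varepsilon$ with probability at least $1-2\Phi(-z')-o(1)$, by Conclusion 1.

Together they imply $\mathrm{dist}(0,\mathrm{CI}_{L_n,z'}(\hat\nu))\le4\varepsilon$. With Step 1 we obtain

$$\liminf_n\ \mathbb P\big(0\in\mathrm{CI}_{L_n,z}(\hat\nu)\big)\ge1-2\Phi(-z')-2\eta .$$

Finally, let $\eta\downarrow0$ and $z'\uparrow z$. ∎

**Conclusion 2.** Under the conditions of Theorem 3, the test that rejects $H_0$ when $0\notin\mathrm{CI}_n$ has asymptotic level at most $\alpha$.

**Remark 1.** The distribution and the algorithms may change with $n$. Coverage is therefore uniform over any family in which the two assumptions hold along every sequence.

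**Remark 2.** The proof uses no property of cross-validation other than $\mathbb ET=\Delta e$. Under the same conditions, Theorem 3 holds for the expectation of any statistic of $m$ observations. An example is the expected prediction of a subsampled ensemble whose subsamples are proportional to $n$.

## 2.4 Length of the interval

We now show that in regular problems this generality costs little.

**Theorem 4.** Suppose that (1.1.1) holds, that $B\to\infty$, and that $\sup_n\mathbb E|W|^r<\infty$ for some $r>1/(1-\rho^2)$.

a) Both endpoints of $\mathrm{CI}_n$ are $\Delta e+O_{\mathbb P}(s)$. In particular, the power of the test tends to one if $|\Delta e|/s\to\infty$.

b) Suppose in addition that $T$ is asymptotically linear:

$$T-\Delta e=\sum_{i\le m}\lambda_n(Z_i)+\mathrm{Rem},$$

where $\mathbb E\lambda_n=0$, $\ m\mathbb E\lambda_n^2=\sigma^2\in(0,\infty)$ and $\mathbb E\,\mathrm{Rem}^2=o(\sigma^2)$. Suppose also that $m\mathbb E[\lambda_n^2;|\lambda_n|>\varepsilon\sigma]=o(\sigma^2)$ for every $\varepsilon>0$. Then the endpoints are

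$$\widehat{\Delta e}_{LpO}\pm\big(c_\alpha+o_{\mathbb P}(1)\big)\sqrt{\mathrm{Var}\,\widehat{\Delta e}_{LpO}},\qquad c_\alpha=\mathbb E|\zeta-z|=(1-\alpha)z+2\Phi'(z).$$

For $\alpha=0.05$ we have $z\approx1.960$ and $c_\alpha\approx1.979$, so $c_\alpha/z<1.01$.

*Proof.* a) Choose $1/r<\kappa<1-\rho^2=1/(1+L^2)$. By Lemma 2, $\chi_{L_n,z}(u)\le\min\{Cu^\kappa,1-u\}$ for large $n$. Since $\mathbb E\hat\nu(x,\infty)=\mathbb P(W>x)$, Jensen's inequality gives, for $t\ge0$,

$$\mathbb E\int_{|x|>t}\chi\big(\hat\nu(x,\infty)\big)\,dx\le\int_t^\infty\big(C\,\mathbb P(W>x)^\kappa+\mathbb P(W\le-x)\big)\,dx. \tag{2.4.1}$$

By the moment condition, the right side is bounded and tends to zero as $t\to\infty$, uniformly in $n$. Hence $w^+(\hat\nu)=O_{\mathbb P}(1)$, and likewise $w^-(\hat\nu)=O_{\mathbb P}(1)$. Also $\mathbb E|\mu(\hat\nu)|\le1$.

b) Since $s\le(1+o(1))\sigma$, we may standardize by $\sigma$ in place of $s$ and keep the moment condition. Put

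$$\Lambda=\frac m{n\sigma}\sum_{i\le n}\lambda_n(Z_i).$$

Averaging the linear representation over all tuples gives $\widehat{\Delta e}_{LpO}-\Delta e=\sigma\Lambda+o_{L^2}(\sigma)$. Hence $\mathrm{Var}\,\widehat{\Delta e}_{LpO}\sim\rho^2\sigma^2$. Moreover, $\bar T-\widehat{\Delta e}_{LpO}=O_{\mathbb P}(\sigma/\sqrt B)$. It remains to show that $w^\pm(\hat\nu)\to\rho c_\alpha$ in probability.

For $b=1,2$,

$$W(I_b)-\Lambda=\frac1\sigma\sum_{i\le n}\Big(1_{i\in I_b}-\frac mn\Big)\lambda_n(Z_i)+o_{\mathbb P}(1).$$

Given $I_1,I_2$, the two sums have variance $1-m/n$ and covariance $(|I_1\cap I_2|-m^2/n)/m$. The covariance tends to zero in probability. By Lindeberg's theorem, the pair converges to two independent $N(0,1-\rho^2)$ variables.

At every point, the empirical distribution function of the $W(I_b)-\Lambda$ thus has vanishing variance and a mean that converges to the normal value. By monotonicity,

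$$\sup_x\Big|\hat\nu(x,\infty)-\Phi\Big(\frac{\Lambda-x}{\sqrt{1-\rho^2}}\Big)\Big|\to0\quad\text{in probability.}$$

We use this on $[-t,t]$ and (2.4.1) outside, and note that $\Lambda$ is bounded in probability. It follows that

$$w^+(\hat\nu)\to\sqrt{1-\rho^2}\int\chi_{L,z}(\Phi(y))\,dy=\sqrt{1-\rho^2}\;L\,\mathbb E|\zeta-z|=\rho c_\alpha ,$$

because $\int(\Phi(y+v)-\Phi(y))\,dy=v$. The argument for $w^-$ is the same. ∎

## 2.5 Neither assumption can be omitted

The following example uses the rare-observation argument of Bahadur and Savage (1956), which also underlies the result of Luo and Barber (2024).

Let the predictor equal 1 with probability $\lambda/n$ and 0 otherwise. Let the response be independent of it and equal to 1 with probability $\frac14$. Consider one classifier with the 0–1 loss: it always predicts 1 if its learning set contains a predictor value 1, and otherwise it always predicts 0. Let $T$ be $K$-fold cross-validation on $m$ observations, with $K$ fixed.

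For $\lambda=0$, $T$ is a mean of $m$ independent Bernoulli variables. Both assumptions hold, and $\mathrm{CI}_n$ has length $O_{\mathbb P}(n^{-1/2})$.

**Theorem 5.** Consider any sequence of intervals that, for $\lambda=0$, has asymptotic coverage at least $1-\alpha$ and length $O_{\mathbb P}(n^{-1/2})$.

a) For fixed $\lambda\in(0,1)$, Assumption 2 holds, but the coverage is at most $\alpha+\lambda+o(1)$.

b) For $\lambda=n^{-1/4}$, Assumption 1 holds, but the coverage is at most $\alpha+o(1)$.

*Proof.* The error rate is

$$\Delta e_\lambda=\tfrac14+\tfrac12\big(1-(1-\lambda/n)^g\big)\ge\tfrac14+c\lambda$$

with a constant $c>0$. If none of the first $m$ predictors is 1, then $T$ has conditional mean $\frac14$. Hence $s\ge c\lambda(1-\lambda)$.

In case a), $W$ is therefore bounded. In case b), with probability tending to one no predictor in the sample equals 1. Then $D\le1/m=o(s)$, and Lemma 1 applies.

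In both cases $\sqrt n(\Delta e_\lambda-\frac14)\to\infty$. Under the law with $\lambda=0$, the interval thus contains $\Delta e_\lambda$ with probability at most $\alpha+o(1)$. The laws of the two samples differ by at most $\lambda$ in total variation. ∎

# Chapter 3. Application to learning algorithms

In this chapter $T$ is $K$-fold cross-validation on $m$ observations, with $K\ge2$ fixed and equal folds, and $\sigma^2=\mathrm{Var}\,T\in(0,\infty)$. We will use a consequence of Hölder's inequality: if $\|T-\Delta e\|_r\le C\sigma$ for some $r>2$, then $s\ge c\sigma$ with $c=c(C,r)>0$.

## 3.1 First-order stability

**Corollary 1.** Suppose that there are fixed $r>2$ and $C$ with

$$\|T^{j\leftarrow m+1}-T\|_r\le C\sigma/\sqrt n\qquad\text{for all }j\le m. \tag{3.1.1}$$

Then Assumptions 1 and 2 hold, and $\sup_n\mathbb E|W|^r<\infty$.

*Proof.* The martingale differences of $T$ are $\mathbb E[T-T^{j\leftarrow m+1}\mid Z_1,\dots,Z_j]$. The inequalities of Burkholder and Minkowski give $\|T-\Delta e\|_r=O(\sigma)$. Hence $s\ge c\sigma$, and the moment bound and Assumption 2 follow. The union bound and Markov's inequality give $\mathbb P(D>\varepsilon s)=O(n^{1-r/2})$ for each $\varepsilon>0$, so Lemma 1 applies. ∎

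Suppose, for example, that the losses are uniformly bounded, that replacing one learning observation changes every loss by at most $C/n$, and that $\liminf n\sigma^2>0$. Then (3.1.1) holds for all $r$. No second-order stability is needed.

## 3.2 Two nested models

Let $Z_i\sim N(\theta,1)$. Under squared loss, we compare the mean of the learning set with the constant prediction 0. Then $\Delta e=1/g-\theta^2$.

Let $G_l$ and $H_l$ be the means of $Z_i-\theta$ over the $l$-th learning set and the $l$-th test set. A direct calculation gives

$$T=-\theta^2-\frac{2\theta}K\sum_{l=1}^KH_l+\frac1K\sum_{l=1}^K\big(G_l^2-2G_lH_l\big).$$

The last term is $1/m$ times a fixed quadratic form in $K$ standard normal variables. This form is not zero, since its mean is positive, and it is uncorrelated with the linear term. Therefore

$$\sigma^2=\frac{4\theta^2}m+\frac{v_K}{m^2},\qquad v_K>0 .$$

Replacing one observation changes $G_l$ and $H_l$ by $O(1/n)$ in every $L^r$. It thus changes $T$ by $O((|\theta|+n^{-1/2})/n)=O(\sigma/\sqrt n)$. So (3.1.1) holds for all $r$ and all sequences $\theta=\theta_n$. By Theorems 3 and 4, the interval is asymptotically valid uniformly in $\theta$ and has length $O_{\mathbb P}(\sigma)$.

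Both requirements of the usual approach fail in this example.

- Under $H_0$ we have $\theta^2=1/g$. Then $mT$ is a fixed polynomial of degree two in normal variables, and is not normal.
- The laws of the samples for $\theta=0$ and $\theta=g^{-1/2}$ are mutually contiguous, while the two values of $\sigma^2$ have a constant ratio different from 1. No variance estimator is ratio-consistent for both.

## 3.3 Empirical risk minimization

The last application allows the fitted classifier to depend discontinuously on the data. We assume the usual measurability conditions of empirical process theory.

**Corollary 2.** Let $P$ be fixed and let the loss be the 0–1 loss. Suppose that each algorithm minimizes the learning error over its own fixed class of finite VC dimension, up to a non-random tolerance $o(n^{-1/2})$. If $\liminf n\sigma^2>0$, then Assumptions 1 and 2 hold, and all moments of $W$ are bounded.

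Neither a unique best classifier nor a margin condition is required.

*Proof.* We treat one algorithm and one fold; the bounds then add up. Let $\mathcal H$ be the class of loss functions, and let $P_{\rm learn}$ and $P_{\rm test}$ be the two empirical measures.

A bounded VC class is Donsker, and $\sqrt n\,\|P_{\rm learn}-P\|_{\mathcal H}$ and $\sqrt n\,\|P_{\rm test}-P\|_{\mathcal H}$ have bounded moments of all orders (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14). The fitted loss function $\hat h$ satisfies

$$\big|P_{\rm test}\hat h-\inf_{\mathcal H}Ph\big|\le\|P_{\rm test}-P\|_{\mathcal H}+2\|P_{\rm learn}-P\|_{\mathcal H}+o(n^{-1/2}).$$

Hence all moments of $\sqrt n(T-\Delta e)$ are bounded. It follows that $s\ge c/\sqrt n$, and the claims on moments and Assumption 2 hold.

Replacing a test observation changes $T$ by $O(1/n)$. Now replace a learning observation by an arbitrary point, and let $\hat h'$ be the new fit. Both $\hat h$ and $\hat h'$ minimize the original learning error up to $o(n^{-1/2})$.

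Caponnetto and Rakhlin (2006) prove that, for a uniformly bounded Donsker class, the set of minimizers up to such a tolerance has $L^2(P)$-diameter tending to zero in probability. Asymptotic equicontinuity of the two empirical processes then gives

$$P_{\rm test}(\hat h-\hat h')=P_{\rm learn}(\hat h-\hat h')+(P_{\rm test}-P_{\rm learn})(\hat h-\hat h')=o_{\mathbb P}(n^{-1/2}),$$

uniformly over all replacements. Thus $D=o_{\mathbb P}(s)$, and Lemma 1 applies. ∎

# Chapter 4. Summary

Our aim was a correct test for the equality of two unconditional error rates when the learning sets take up a large fixed share of the data.

We first showed that a bounded U-statistic of degree proportional to $n$ behaves like a smoothed function of a Gaussian vector, provided that single observations are negligible. The needle decomposition then gave a coverage bound that holds for every such function in every dimension.

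Under negligibility and uniform integrability, the resulting interval is asymptotically valid. It needs no normal limit, no variance estimator and no condition such as $n\ge2g+2$. In the asymptotically linear case of Theorem 4, its price at the 95% level is less than one percent in length.

The results have three limitations.

- They are asymptotic. We give no rate of convergence and no simulation study.
- The case $g/n\to1$, which includes leave-one-out on the full sample, is not covered.
- Any $B\to\infty$ suffices in the limit, but the largest re-sampled value enters the upper endpoint with weight $\psi(1/B)$. This weight decreases slowly when $m/n$ is close to one, so $B$ may have to be very large in practice.

# Appendix A. Further proofs

## A.1 Proof of Lemma 5

We follow Mossel, O'Donnell and Oleszkiewicz (2010).

Let $q$ be a real multilinear polynomial of degree at most $r$ in independent variables with mean 0, variance 1 and fourth moments at most $\kappa$. We first show that

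$$\mathbb Eq^4\le C_0^r(\mathbb Eq^2)^2,\qquad C_0=(3+\kappa)^2, \tag{A.1.1}$$

by induction on the number of variables. The claim is clear for constants. Write $q=q_0+\xi q_1$, where $\xi$ is the last variable and $q_1$ has degree at most $r-1$. Using $|\mathbb E\xi^3|\le\kappa$ and $2|q_0q_1^3|\le q_0^2q_1^2+q_1^4$, we find

$$\mathbb Eq^4\le\mathbb Eq_0^4+(6+2\kappa)\,\mathbb Eq_0^2q_1^2+3\kappa\,\mathbb Eq_1^4\le C_0^r\big(\mathbb Eq_0^2+\mathbb Eq_1^2\big)^2 .$$

The last step uses the Cauchy–Schwarz inequality and the induction hypothesis. This proves (A.1.1).

Now let $\varphi$ be 1-Lipschitz on $\mathbb R^k$. Convolution with a narrow normal density changes it by at most $\eta/4$ and makes its third derivatives bounded in terms of $k$ and $\eta$.

Replace the $\xi_i$ by the $X_i$ one at a time. At step $i$ the polynomial has the form $Q'+x_iQ''$, where $Q'$ and $Q''$ do not involve $x_i$ and $\mathbb E|Q''|^2=\sum_{H\ni i}|c_H|^2$. Expand the smoothed function around $Q'$. The terms up to order two have the same expectation for $\xi_i$ and $X_i$. By (A.1.1), the remainders have expectation at most $C(\sum_{H\ni i}|c_H|^2)^{3/2}$, where $C$ depends only on $k,r,\kappa,\eta$.

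The influences add up to at most $r$. Therefore

$$d_W(Q(\xi),Q(X))\le\eta/2+Cr\sqrt\varepsilon,$$

which is at most $\eta$ for small $\varepsilon$. ∎

# References

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

Bayle, A., Janson, L. and Mackey, L. (2025). The relative instability of model comparison with cross-validation. arXiv:2508.04409.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS* 33.

Bengio, Y. and Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation. *J. Mach. Learn. Res.* 5.

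Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* 7.

Fuchs, M., Hornung, R., De Bin, R. and Boulesteix, A.-L. (2013). A U-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249.

Krautenbacher, N. (2014). *Efficient Computation of Unconditional Error Rate Estimators for Learning Algorithms and an Application to a Biomedical Data Set.* Master's thesis, LMU München.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.

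Lifshitz, N. (2020). Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis.*

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang, Q. and Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica* 24.

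Wang, S. S. (2000). A class of distortion operators for pricing financial and insurance risks. *J. Risk Insur.* 67.

Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Ann. Statist.* 18.

Xu, T., Zhu, R. and Shao, X. (2022). On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.
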